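# A Many-Objective Scheduling Problem Where Crossover Is Provably Essential on Almost All Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

In evolutionary many-objective optimization, exponential speedups from crossover have so far been proven only on artificial benchmark functions. This article proves one for a classical scheduling task: choosing in which of $n$ time slots a machine should run. The objectives are operating time, finishing time, and revenue under any number of price scenarios. We show that one-point crossover makes the unmodified GSEMO and NSGA-III carry out a dynamic program. For a constant number of objectives and polynomially bounded prices, they find the exact Pareto front of *every* instance in expected polynomial time. This guarantee extends to further objectives that are additive over the on-periods.

Without crossover, and with minimum up and down times $\ell\ge n^{\varepsilon}$, both algorithms need $n^{\Omega(\ell)}$ evaluations with high probability on *every* instance in which restarting the machine is ever useful. For $\ell=o(n)$, almost all instances are of this kind. For GSEMO, we prove the same gap for an unconstrained variant with warm-up times, which has no penalty function and no region of zero fitness. The lower bounds do not weaken as the number of objectives grows.

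**Keywords:** runtime analysis, crossover, many-objective optimization, unit commitment, dynamic programming

## 1. Introduction

Evolutionary multi-objective algorithms (EMOAs) keep a population of trade-offs between conflicting objectives and improve it by mutation, crossover and selection. Scheduling is one of their main applications, and three or more objectives are common there. Runtime analysis for this setting concentrates on the simple GSEMO (Giel, 2003; Laumanns et al., 2004) and on practical algorithms such as NSGA-III (Deb and Jain, 2014). Both now have good guarantees on standard benchmarks (Wietheger and Doerr, 2023, 2024; Opris et al., 2024), but these guarantees rest on mutation.

Experiments indicate that crossover matters on combinatorial problems (Tang et al., 2026). The strongest theoretical evidence comes from *royal road* functions. Dang et al. (2024) constructed such functions for two objectives, and Opris (2025a, 2025b) for many objectives. On them, crossover reduces an exponential runtime to a polynomial one. These functions were designed for that outcome: a sequence of fitness signals prepares suitable parents, and a valley of zero fitness keeps mutation from the optimum. Opris (2025b) names more complex problem classes as the next goal, and Opris (2026) observes that for many objectives the benefit of crossover is understood only on specially designed functions. The question is whether crossover is also essential on typical instances of a problem that exists for other reasons.

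**Our contribution:** We show that it is. We study single-unit commitment, in which a machine is switched on or off in each of $n$ time slots, using the customary encoding with one bit per slot. Our $m\ge3$ objectives are a short operating time, an early finish, and a high revenue in each of $m-2$ price scenarios. In the variant $m$-UC, a restart requires $\ell$ slots of rest and commits the machine for $\ell$ slots. In the variant $m$-WU, every schedule is allowed, but a restarted machine warms up for $\ell$ slots before it earns anything. An instance is *trivial* if no Pareto-optimal schedule restarts the machine. Table 1 lists the results.

*Table 1: Fitness evaluations needed to cover the Pareto front. Prices lie in $\{1,\dots,K\}$, $S\le(n+1)^2(Kn+1)^{m-3}$ is the largest number of mutually incomparable solutions, and $\mu\ge S$ is the population size of NSGA-III. Upper bounds are expectations for a constant crossover probability in $(0,1)$. Lower bounds hold with probability $1-o(1)$ under uniform initialization.*

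| algorithm | problem | instances | crossover | runtime |
|---|---|---|---|---|
| NSGA-III | $m$-UC, $m$-WU | all | one-point | $O(\mu^2n^2)$ (Theorem 8) |
| GSEMO | $m$-UC, $m$-WU | all | one-point | $O(S^2n^2)$ (Theorem 8) |
| NSGA-III, $\mu=2^{o(\ell)}$ | $m$-UC, $\ell\ge n^\varepsilon$ | all non-trivial | none | $n^{\Omega(\ell)}$ (Theorem 9) |
| GSEMO | $m$-UC, $\ell\ge n^\varepsilon$ | all non-trivial | none | $n^{\Omega(\ell)}$ (Theorem 9) |
| GSEMO | $m$-WU, $\ell/K\ge n^\varepsilon$ | all non-trivial | none | $n^{\Omega(\ell/K)}$ (Theorem 17) |

The upper bound comes from an interplay of the objectives. The finishing time makes the population store optimal schedules for every shorter horizon. Together with the revenue, it also keeps all strings $1^b0^{n-b}$ in the population. Crossing a stored schedule with such a string appends a complete on-period, which is one step of a dynamic program. The argument covers a broad class of problems, including ones with start-up costs and arbitrary linear objectives.

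Random prices give non-trivial instances with high probability, and so does a simple two-level tariff with $\ell=\Theta(n)$. For the latter, GSEMO has a gap between $n^{O(m)}$ and $n^{\Omega(n)}$ for all $m=o(n)$. In comparison, the lower bound $n^{\Omega(n/m)}$ of Opris (2025b) exceeds the upper bounds given there only for $m=O(\sqrt n)$. One feature of royal roads is not reproduced: mutation can still find the $n+1$ Pareto-optimal schedules without a restart.

Two results address other possible explanations of the gap. The bound for $m$-WU shows that it is not an artifact of constraint handling. Its proof is the most technical one, since harmful bit flips can survive by accompanying useful ones. Theorem 10 shows that crossover is more than a substitute for block mutation. Under an unknown encoding of the slots, crossover remains efficient, while every fixed mutation operator fails when started from the all-off schedule.

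**Related work:** Real royal road functions go back to Jansen and Wegener (2005). For single-objective combinatorial problems, crossover provably helps on all-pairs shortest paths (Doerr et al., 2012), on Ising models on rings and trees (Fischer and Wegener, 2005; Sudholt, 2005), and on the closest string problem (Sutton, 2021). Sudholt's exponential gap uses fitness sharing and one family of graphs.

For several objectives, Qian et al. (2013) showed that recombination fills Pareto fronts faster, and Neumann and Theile (2010) studied polynomial speedups for multi-criteria shortest paths. The closest result on a combinatorial problem is that of Qian et al. (2020), who proved an exponential gap on constructed instances of subset selection. Speedups on jump benchmarks are known for NSGA-II (Doerr and Qu, 2023) and NSGA-III (Opris, 2026). Fang et al. (2026) analyze recombination in a multi-party setting. We know of no earlier polynomial-versus-exponential gap from crossover in an EMOA that holds on almost all instances of a combinatorial problem.

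Several ingredients of our upper bound are known. Dynamic programming over on-periods is standard for single-unit commitment (Frangioni and Gentile, 2006), and discarding dominated partial solutions goes back to Nemhauser and Ullmann (1969). Doerr et al. (2011) showed that evolutionary algorithms can simulate dynamic programs when their representation and operators are designed accordingly. Here the operators are generic, and the encoding is the one used in genetic algorithms for unit commitment (Kazarlis et al., 1996). Our union bound over the Pareto front follows Opris et al. (2024) and Wietheger and Doerr (2024).

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $[a,b]$ denote an interval of integers. For $x\in\{0,1\}^n$, we write $|x|_1$, $|x|_0$ and $\mathrm{LO}(x)$ for its numbers of ones, zeros and leading ones. The Hamming distance from $x$ to a string or a set is $H(x,\cdot)$. A *run* of $x$ is a maximal interval of ones, and a *restart* is a run $[a,b]$ with $a>1$. The strings without a restart are
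$$z_b:=1^b0^{n-b},\qquad B:=\{z_0,\dots,z_n\}.$$
Throughout, $\varepsilon>0$ is a constant and $n$ is sufficiently large.

**Definition 1.** Let $f\colon\{0,1\}^n\to\mathbb N_0^m$ be maximized. A point $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ componentwise, and *dominates* $y$ if also $f(x)\neq f(y)$. Two points are *incomparable* if neither weakly dominates the other. A point that no other point dominates is *Pareto-optimal*, and the fitness vectors of these points form the *Pareto front*. A population *covers* a vector if one of its members has that fitness. By $S$ we denote the maximum size of a set of mutually incomparable points.

Standard bit mutation flips each bit independently with probability $1/n$. One-point crossover of $(x,y)$ draws a cut $c\in[0,n]$ uniformly and returns $x_1\dots x_cy_{c+1}\dots y_n$. We use both algorithms as specified by Opris (2025b), with crossover probability $p_c$.

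*GSEMO* starts with one uniformly random string. In each iteration it draws a parent uniformly from the population, crosses it with a second such parent with probability $p_c$, and mutates the result. Unless a member dominates the offspring, the offspring joins the population and replaces all members it weakly dominates.

*NSGA-III* starts with a population $P_0$ of $\mu$ uniformly random strings. A generation consists of $\mu/2$ trials. Each trial draws two parents independently and uniformly, replaces them by two crossover offspring with probability $p_c$, and mutates both strings. The old population and the offspring are then sorted into layers. The first layer holds the non-dominated points, the second those that are non-dominated among the rest, and so on. The next population is filled layer by layer. The first layer that does not fit is truncated by a reference-point procedure which sees only fitness values. We need just one property of this procedure.

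**Lemma 2** (Opris et al., 2024, Lemma 3.4). *Let $f_{\max}$ be the largest value of any objective. Run NSGA-III with nadir threshold $\varepsilon_{\mathrm{nad}}\ge f_{\max}$, structured reference points with at least $2m^{3/2}f_{\max}$ divisions, and $\mu\ge S$. Then the next population always covers every fitness vector of the first layer.*

We always assume these parameters. Thus, in both algorithms, every point created so far is weakly dominated by a member of the current population. In particular, a covered vector of the Pareto front stays covered.

### 2.1. Mathematical Tools

We use the following standard estimates. For the first bound in (ii) see Badkobeh et al. (2015), and for (iii) see Hoeffding (1963).

**Lemma 3.**

- (i) *Standard bit mutation flips no bit with probability at least $1/4$, exactly one given bit with probability at least $1/(en)$, and $k$ or more bits with probability at most $1/k!$.*
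- (ii) *Suppose each of $k$ trials succeeds with probability at least $q$, whatever happened before. Then some trial succeeds with probability at least $kq/(1+kq)$, and fewer than $kq/2$ succeed with probability at most $e^{-kq/8}$.*
- (iii) *The number of marked items in $k$ draws, with or without replacement, deviates from its mean by at least $\delta$ in a given direction with probability at most $e^{-2\delta^2/k}$.*

## 3. Many-Objective Commitment Problems

A string $x$ is a schedule, where $x_i=1$ means that the machine is on in slot $i$. The machine is already running when the horizon begins, so keeping it on from slot 1 is not a restart.

**Definition 4.** Let $m\ge3$ and $1\le\ell\le n/2$, and let $p^3,\dots,p^m\in[K]^n$ be price vectors. For a set $T\subseteq[n]$ of productive slots, let
$$v(x,T):=\Bigl(|x|_0,\ n-\max T,\ \sum_{i\in T}p^3_i,\ \dots,\ \sum_{i\in T}p^m_i\Bigr),\qquad\max\emptyset:=0.$$

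- In **$m$-UC** (minimum up and down times), $x$ is feasible if every restart has length at least $\ell$ and directly follows at least $\ell$ zeros. A feasible $x$ has fitness $v(x,\{i:x_i=1\})$. An infeasible $x$ is charged its operating time and earns nothing, so its fitness is $(|x|_0,0,\dots,0)$.
- In **$m$-WU** (warm-up times), slot $i$ is productive if $x_k=1$ for all $k\in[\max\{1,i-\ell\},i]$. Every $x$ has fitness $v(x,T)$, where $T$ is its set of productive slots.

Incomparable points must differ in one of the first $m-1$ objectives. Hence $S\le(n+1)^2(Kn+1)^{m-3}$.

Our upper bound holds for a much larger class. Let $C(x)$ be the position of the last one in $x$, with $C(0^n)=0$.

**Definition 5.** Let $\ell,D\ge1$. Let $\mathcal A$ be a set of intervals that contains $[1,b]$ for every $b\in[n]$ and whose other members have length at least $\ell$. A string is *regular* if its runs belong to $\mathcal A$ and consecutive runs are separated by at least $D$ zeros. A function $f\colon\{0,1\}^n\to\mathbb N_0^m$ with $m\ge3$ is a *commitment problem* if the following hold.

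- (C1) For all $x$ we have $f_1(x)=|x|_0$, and all Pareto-optimal strings are regular.
- (C2) There are integers $c_j$ and $w_j(I)$ such that every regular $x$ satisfies $f_2(x)=n-C(x)$ and $f_j(x)=c_j+\sum_{I\text{ run of }x}w_j(I)$ for $j\ge3$.
- (C3) For all $b$, every regular $x\ne z_b$ with $C(x)\le b$ satisfies $f_3(x)<f_3(z_b)$.

Both problems of Definition 4 belong to this class. In $m$-UC, the regular strings are the feasible ones, with $D=\ell$, and $0^n$ dominates all other strings that are infeasible. In $m$-WU, take $D=1$ and admit all restarts longer than $\ell$. Deleting any other restart improves $f_1$ and changes nothing else. In both cases (C2) is immediate, and (C3) holds because prices are positive.

For $j\ge4$, the values $w_j(I)$ are arbitrary. They can express start-up costs, rewards for jobs that need an entire interval, or any linear function, including the profits and weights of a knapsack instance.

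The next lemma is the principle of optimality, stated in terms of crossover.

**Lemma 6.** *Every commitment problem has the following properties.*

1. *Each $z_b$ is Pareto-optimal, and no other string has the same fitness.*
2. *Let $v\notin f(B)$ be on the Pareto front. Then there are a vector $u$ on the Pareto front with $u_2\ge v_2+\ell$, an index $b$ and a cut $c$ such that, for every $y$ with $f(y)=u$, crossing $(y,z_b)$ at $c$ gives a string of fitness $v$.*

*Proof.* (1): Let $y$ be any Pareto-optimal string that weakly dominates $z_b$. Then $y$ is regular, $C(y)\le b$ and $f_3(y)\ge f_3(z_b)$. By (C3), $y=z_b$. Both statements follow.

(2): Let $f(x)=v$. Then $x$ is regular, and its last run $[a,b]$ is a restart. Deleting this run gives a regular string $x'$. Choose $u\ge f(x')$ on the Pareto front. Then $u_2\ge n-(a-1)\ge v_2+\ell$.

Any $y$ with $f(y)=u$ is regular and satisfies $C(y)\le C(x')$. So either $y=0^n$ or $C(y)\le a-1-D$. Crossing $(y,z_b)$ at $c=a-1$ therefore gives the regular string $y'$ whose runs are those of $y$ together with $[a,b]$. We have $f_2(y')=v_2$. For $j\neq2$, additivity gives
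$$f_j(y')=u_j+f_j(x)-f_j(x')\ge v_j.$$
Since $v$ is on the Pareto front, $f(y')=v$. ∎

An instance is trivial exactly if its Pareto front is $f(B)$. This is rare.

**Lemma 7.** *Let $K\ge2$ be constant, let $\ell=\omega(1)$, and draw $p^3$ uniformly from $[K]^n$. Whatever the other prices are, $m$-UC is trivial with probability $e^{-\Omega(n/\ell)}$. If $\ell=o(\sqrt n)$, then $m$-WU is trivial with probability $e^{-\Omega(n/\ell^2)}$.*

*Proof.* Put $\delta=0$ for $m$-UC and $\delta=\ell$ for $m$-WU. Suppose that $h\ge0$ and $L\ge\ell$ satisfy $h+2L\le n$ and
$$\sum_{i=h+L+\delta+1}^{h+2L}p^3_i>\sum_{i=h+1}^{h+L}p^3_i.\tag{1}$$
Then $x=1^h0^L1^L0^{n-h-2L}$ has $h+L$ ones and $f_3(x)>f_3(z_{h+L})$. No member of $B$ weakly dominates $x$, so the instance is non-trivial.

For $m$-UC, take $L=\ell$. The two sides of (1) are independent and identically distributed, and they are equal with probability at most $1/2$. So (1) holds with probability at least $1/4$. For $m$-WU, take $L=\ell^2$. The difference of the two sides has mean $-\Theta(\ell)$ and variance $\Theta(\ell^2)$. By the central limit theorem, (1) holds with probability $\Omega(1)$. In both cases, $h=0,2L,4L,\dots$ gives $\lfloor n/(2L)\rfloor$ independent chances. ∎

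For a deterministic example, let $n$ be even, with price 1 in the first half of the horizon and price 2 in the second. Taking $h=0$ and $L=n/2$ in (1) shows that both problems are non-trivial for all $\ell<n/4$.

## 4. Runtime Analysis of GSEMO and NSGA-III with One-Point Crossover

**Theorem 8.** *Consider any commitment problem, any initial population, and $p_c\in(0,1)$. NSGA-III covers the Pareto front in an expected number of*
$$O\left(\frac{\mu n^2}{1-p_c}+\frac{\mu^2n\,(n/\ell+\log S)}{p_c}\right)$$
*fitness evaluations. The same bound holds for GSEMO with $\mu:=S$.*

*Proof.* For GSEMO, call an iteration a trial and $\mu$ consecutive iterations a generation. In both algorithms, a generation then costs $\mu$ evaluations and contains at least $\mu/2$ trials. A trial mutates a given member without crossover with probability at least $(1-p_c)/\mu$. It crosses a given ordered pair with probability at least $p_c/\mu^2$. If each trial reaches a goal with probability at least $q/\mu$, where $q\le1$, then by Lemma 3(ii) a generation reaches it with probability at least $q/3$.

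**Phase 1:** Create $z_0$.

Let $i$ be the smallest number of ones in the population. By (C1), $i$ never increases. Flipping a single one in a corresponding member decreases it, so we may take $q=(1-p_c)i/(en)$. Summing $3/q$ over $i\in[n]$ gives $O(n\log n/(1-p_c))$ expected generations.

**Phase 2:** Create all of $B$.

By Lemma 6(1), no $z_b$ is ever lost. Flipping one bit turns $z_b$ into $z_{b+1}$, so we may take $q=(1-p_c)/(en)$. The phase lasts $O(n^2/(1-p_c))$ expected generations.

**Phase 3:** Cover the Pareto front.

Fix a vector $v$ on the front. Repeated use of Lemma 6(2) gives vectors $v^0,\dots,v^k=v$ on the front with $v^0\in f(B)$ and $k\le n/\ell$. Any string of fitness $v^{i-1}$ yields one of fitness $v^i$ when crossed with a suitable member of $B$ at a suitable cut.

Let $i<k$ be the largest index for which $v^i$ is covered. This index never decreases. It increases if the right parents and the right cut are chosen and mutation flips no bit. So we may take
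$$q=\frac{p_c}{4(n+1)\mu}.$$
By Lemma 3(ii), after $\lceil24(n/\ell+\ln(2S))/q\rceil$ generations, $v$ is uncovered with probability at most $1/(2S)$. The front has at most $S$ vectors, so all of them are covered with probability at least $1/2$. Otherwise we repeat the argument, and the expected number of such periods is at most two.

Adding the three phases and multiplying by $\mu$ proves the theorem. ∎

Since $\log S\le n$, the bound is $O(\mu^2n^2)$ for constant $p_c$. For three objectives, GSEMO thus needs $O(n^6)$ expected evaluations, however large the prices are. The bound does not grow with $\ell$.

## 5. Difficulty of GSEMO and NSGA-III on $m$-UC Without Crossover

Let $Z$ be the set of strings that contain $0^\ell1^\ell$ as a substring. Every feasible schedule outside $B$ lies in $Z$. Moreover, $H(z_b,Z)\ge\ell$ for all $b$, because $z_b$ disagrees with all the zeros or all the ones of such a substring.

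### 5.1. Standard Bit Mutation

**Theorem 9.** *Consider any instance of $m$-UC with $\ell\ge n^\varepsilon$. Run GSEMO, or NSGA-III with $\mu=2^{o(\ell)}$, with $p_c=0$. With probability $1-o(1)$, no feasible schedule with a restart is created in the first $n^{\Omega(\ell)}$ evaluations. In particular, the Pareto front of a non-trivial instance is not covered in this time.*

*Proof.* For GSEMO, put $\mu=1$ and call each iteration a generation. A string is *light* if it has at most $\ell/2$ ones. Let $W$ consist of $B$ and all light strings. Every member of $W$ has distance at least $\ell/2$ from $Z$.

**Phase 1:** A light string enters the population.

Consider a second run, with the same random choices, on $g(x)=(|x|_0,0,\dots,0)$. On $g$, selection keeps $\mu$ strings with the fewest ones. As in Phase 1 of Theorem 8, a light string appears after $O(n\log n)$ expected generations, and hence within $n^2$ generations with probability $1-o(1)$.

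In the run on $g$, the distribution of each evaluated string is invariant under permutations of the positions. We bound three bad events for such a string $x$.

- *$H(x,Z)\le\ell/4$.* Fix a window of length $2\ell$, and pair its $i$-th and $(\ell+i)$-th positions for $i\in[\ell]$. Given their unordered contents, the pairs are independent, and each reads $(0,1)$ with probability at most $1/2$. For the window to be within distance $\ell/4$ of $0^\ell1^\ell$, at least $3\ell/4$ pairs must read $(0,1)$. Lemma 3(iii) and a union bound over the windows give probability at most $ne^{-\ell/8}$.
- *$x=z_b$ with $\ell/2<b\le3n/4$.* Given $|x|_1=b$, this has probability $1/\binom nb\le2^{-\min\{b,n-b\}}\le2^{-\ell/2}$.
- *$|x|_1>3n/4$.* The largest number of ones in the population never increases on $g$. So this requires an initial string with more than $2n/3$ ones, or a mutation of more than $n/12$ bits. Each initial string or mutation does this with probability $e^{-\Omega(n)}$.

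Since $\mu=2^{o(\ell)}$ and $\ell\ge n^\varepsilon$, with probability $1-o(1)$ no bad event occurs within $n^2$ generations. Then all evaluated strings that are not light are infeasible. The two runs therefore create the same strings until the first population $P_\tau$ that contains a light string. All of these strings have distance more than $\ell/4$ from $Z$. We condition on such a history up to time $\tau$.

**Phase 2:** The set $W$ takes over.

From now on the population always contains a light string. Strings outside $W\cup Z$ are infeasible and not light, so every light string dominates them. Members of $B$ are always in the first layer. Hence, until $Z$ is hit, every string in $W$ lies in an earlier layer than every string outside $W$. For GSEMO this already gives $P_\tau\subseteq W$.

For NSGA-III, let $N_t\ge1$ be the number of members of $P_t$ in $W$. Each offspring is a copy of one of them with probability at least $N_t/(4\mu)$. By Lemma 3(ii), with probability at least $1-e^{-1/32}$, either $Z$ is hit or $N_{t+1}\ge\min\{\mu,9N_t/8\}$. Also, $N_t$ does not decrease before $Z$ is hit. So after $O(\log\mu)=o(\ell)$ expected generations, $N_t=\mu$ or $Z$ has been hit. By Markov's inequality, this takes at most $\ell/10$ generations with probability $1-o(1)$.

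To exclude a hit in this period, let
$$\Psi_t:=\sum_{x\in P_t}2^{-H(x,Z)},\qquad\text{so that}\quad\Psi_\tau\le\mu2^{-\ell/4}.$$
Each member has one offspring in expectation. Mutation multiplies its term by an expected factor of at most $(1+1/n)^n\le e$. The corresponding sum over the offspring thus has expectation at most $e\Psi_t$, and $\mathrm E[\Psi_{t+1}]\le4\,\mathrm E[\Psi_t]$. An offspring in $Z$ contributes 1 to that sum. The probability of a hit within $\ell/10$ generations is therefore
$$O\bigl(4^{\ell/10}\mu2^{-\ell/4}\bigr)=O\bigl(\mu2^{-\ell/20}\bigr)=o(1).$$

**Phase 3:** The population is trapped.

The population now stays inside $W$ until $Z$ is hit. Each offspring lies in $Z$ with probability at most $1/\lceil\ell/2\rceil!$. So with probability $1-o(1)$, no hit occurs in the next $\sqrt{\lceil\ell/2\rceil!}=n^{\Omega(\ell)}$ evaluations. ∎

### 5.2. Arbitrary Mutation Operators

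An operator that flips a whole interval could append an on-period without crossover. It relies on knowing how "on" is written in each slot, whereas crossover reads this from the second parent. We make this difference precise. The question is inspired by the comparison with hypermutation in Dang et al. (2024).

Give each slot a pair of bits. An *encoding* consists of $u\in\{0,1\}^{2n}$ and $s\in\{1,2\}^n$. The code $\kappa(x)$ of a schedule is obtained from $u$ by flipping bit $s_i$ of pair $i$ whenever $x_i=1$. It has fitness $f(x)+(n,0,\dots,0)$. A string $y$ that is not a code is infeasible and has fitness $(2n-H(y,u),0,\dots,0)$.

A *mutation operator* is now any Markov kernel $Q$ on $\{0,1\}^{2n}$. It may be biased in any way and may depend on $\ell$ and the prices, but not on the encoding.

**Theorem 10.** *Consider a non-trivial instance of $m$-UC.*

1. *With one-point crossover and standard bit mutation, the bounds of Theorem 8 hold for every encoding.*
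2. *Let GSEMO or NSGA-III use $p_c=0$ and any mutation operator $Q$, and start from copies of $\kappa(0^n)$. For all but a fraction $(n+1)2^{-\ell/2}$ of the encodings, covering the Pareto front takes at least $2^{\ell/2}$ expected evaluations.*

*Proof.* (1): The first objective is $2n-H(y,u)$ for all $y$, and $u=\kappa(0^n)$ dominates all strings that are not codes. These strings are mutually comparable, so $S$ grows by at most one. The codes of $z_b$ and $z_{b+1}$ differ in one bit. Crossing two codes at $2c$ gives the code of the crossover at $c$. All three phases of the proof of Theorem 8 therefore apply, with probabilities changed by constant factors.

(2): Until $\kappa(Z)$ is hit, the population contains $u$ and stays inside $\kappa(B)$. Indeed, all its members are Pareto-optimal, and $u$ dominates every offspring outside $\kappa(B\cup Z)$. So each offspring hits $\kappa(Z)$ with probability at most
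$$q(u,s):=\max_bQ\bigl(\kappa(z_b),\kappa(Z)\bigr).$$
Draw $(u,s)$ uniformly and fix $b$. The parent $\kappa(z_b)$ is uniform for every $s$, so parent and offspring are jointly independent of $s$. An offspring in $\kappa(Z)$ differs from the parent in at least $\ell$ pairs, and in each such pair $i$ exactly in bit $s_i$. This has probability at most $2^{-\ell}$. Hence $\mathrm E[q]\le(n+1)2^{-\ell}$. By Markov's inequality, $q\le2^{-\ell/2}$ for all but the stated fraction of encodings. ∎

## 6. Difficulty of GSEMO on $m$-WU Without Crossover

In $m$-WU nothing is infeasible, and a single bit flip turns $z_b$ into a schedule with a productive restart. Such an offspring is rejected only if a string that dominates it is already present. Meanwhile, useless ones survive whenever they accompany a new number of leading ones, and they could accumulate. We show that the population stays close enough to $B$ throughout the run.

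Call $\mathrm{LO}(x)$ the *level* of $x$ and $|x|_1-\mathrm{LO}(x)$ its *excess*. A string is *plain* if it has no restart longer than $\ell$. The productive slots of a plain string are its leading ones. So plain strings on different levels are incomparable, and on the same level the one with fewer ones dominates.

This suggests the following *level process*. It starts with one uniformly random string and keeps at most one string per level. In each step it draws a level from $[0,n]$ uniformly and mutates its occupant, if there is one. The offspring occupies its own level if that level is empty or held by a string with at least as many ones.

Let $M$ be the highest occupied level. Let $F$ be the largest $b$ such that $z_0,\dots,z_b$ are all present, with $F=-1$ if $z_0$ is absent. A string $z_b$ is never replaced by a different one. Hence $M$ and $F$ never decrease, and an offspring with a zero in $[1,F+1]$ leaves the population unchanged. The population is *$d$-clean* if no member has $d$ consecutive ones in positions greater than $F$.

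**Lemma 11.** *Let a population of the level process be $d$-clean, and let $r\ge0$ satisfy $K(r+1)d\le\ell$. Then all members are plain. If an offspring $y$ arises by flipping at most $r$ bits, GSEMO on $m$-WU and the level process make the same update.*

*Proof.* For a member $x$, put $b=\max\{0,\min\{\mathrm{LO}(x),F\}\}$. Then $x$ has only ones in $[1,b]$ and no $d$ consecutive ones to the right of $b$. This follows from $x=z_b$ if $\mathrm{LO}(x)\le F$, and from cleanness otherwise. In particular, $x$ is plain.

Let $y$ be an offspring of $x$, and put $d'=(r+1)d\le\ell$. Then $y$ has at most $r$ zeros in $[1,b]$ and no $d'$ consecutive ones to the right of $b$. If $y$ is plain, the updates agree by the dominance relations above.

Otherwise, let $[a,c]$ be the last restart of $y$ that is longer than $\ell$, so $c$ is the last productive slot. Fewer than $d'$ positions of this run lie to the right of $b$. Hence $2\le a\le b\le F$ and $c<b+d'$. Since $y_{a-1}=0$, the level process discards $y$.

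We have $0\le c-d'<F$, so $z_{c-d'}$ is present. All zeros of $y$ in $[1,c]$ lie in $[1,b]$, which gives $|y|_1\ge c-r>c-d'$. Thus $z_{c-d'}$ is better than $y$ in the first two objectives. The $\ell$ slots $a,\dots,a+\ell-1$ are not productive in $y$. So for every $j\ge3$,
$$f_j(y)\le f_j(z_c)-\ell\le f_j(z_c)-Kd'\le f_j(z_{c-d'}).$$
Hence $z_{c-d'}$ dominates $y$, and GSEMO discards it too. ∎

**Lemma 12.** *Let $r=\lceil\ln^2n\rceil$ and $\lambda=r^7$. With probability $1-n^{-\omega(1)}$, the level process reaches $F=n$, and until then the population is always $2\lambda^5$-clean and no mutation flips more than $r$ bits.*

*Proof.* A *round* consists of $\rho=\lfloor n^2/(8r^4)\rfloor$ steps. An *epoch* consists of $8r^5$ rounds, that is, $(1-o(1))rn^2$ steps. We consider the first $n+1$ epochs and call a probability $n^{-\omega(1)}$ *negligible*.

Except with negligible probability, no mutation in these epochs flips more than $r$ bits, and the initial string has level below $r$ and at most $0.6n$ ones. Each of the next four claims fails at a given time with negligible probability. By a union bound, we may then assume that they hold at all times.

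**Claim 13.** *An epoch that starts with $M=M_0$ ends with $F\ge M_0$ and $M\ge\min\{M_0+1,n\}$.*

*Proof of Claim.* Fix $b\le M_0$. Let $Y$ be the minimum of $|x|_1-b$ over all members of level at least $b$. It never increases, and $Y=0$ means that $z_b$ is present. It decreases if a minimizer is mutated by flipping only one of its $Y$ ones beyond position $b$. So each step multiplies $\mathrm E[Y]$ by at most $1-1/(en(n+1))$. At the end of the epoch, $\mathrm E[Y]\le ne^{-\Omega(r)}$, which is negligible.

If $M<n$, flipping only the first zero of the highest member raises $M$. This has probability at least $1/(en(n+1))$ in each step, which gives the second statement. ∎

**Claim 14.** *If a member has ones in at most three quarters of the positions $[M+2,n]$, then it has at least $r$ zeros among any $8r$ consecutive positions of this range.*

*Proof of Claim.* Fix a time and condition on the current value of $M$. All strings created so far have level at most $M$, since a higher one would have been accepted. Apply one permutation of $[M+2,n]$ to the initial string and to all mutation masks. This preserves the probability of the history. It also preserves the level and the number of ones of every created string, and hence all decisions of the process.

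So, given their number, the ones that the occupant of a fixed level has in $[M+2,n]$ are placed uniformly. A window of $8r$ positions then contains at least $2r$ zeros in expectation. By Lemma 3(iii), it contains fewer than $r$ with probability at most $e^{-r/4}$. A union bound over levels and windows finishes the proof. ∎

**Claim 15.** *Suppose that a round starts with $M-F\le2\lambda$ and $h:=M+1+8r\le n$, and that every member has at least $r$ zeros in $[1,h]$. Then $M$ grows by at most $8r$ in this round.*

*Proof of Claim.* Let $k(x)$ be the number of zeros of $x$ in $[1,h]$. Put $\theta=r^{-3}$ and
$$\Phi:=\sum_{x\text{ member}}\theta^{k(x)}.$$
Initially $\Phi\le(n+1)\theta^r$. We stop the process when $M\ge h$, at which time $\Phi\ge1$.

Before that, a mutation that flips no bit in $[1,h]$ preserves both the level and $k$, so it leaves $\Phi$ unchanged. So does a mutation that flips a one in $[1,F+1]$. Any other mutation flips, within $[1,h]$, a non-empty set of positions chosen from the $k=k(x)$ zeros of the parent and at most $h-F-1\le3\lambda$ of its ones. A given set of size $i$ is flipped with probability at most $n^{-i}$, and the offspring $y$ raises $\Phi$ by at most $\theta^{k(y)}$. Summing over these sets bounds the expected increase for this parent by
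$$\theta^k\left(\Bigl(1+\frac1{\theta n}\Bigr)^k\Bigl(1+\frac\theta n\Bigr)^{3\lambda}-1\right).$$
For $k\le r$, this is at most $\theta^k(e^{4r^4/n}-1)\le8r^4\theta^k/n$. For $k>r$, it is at most $2(\theta+1/n)^k\le2^{-r}$. Each member is chosen with probability $1/(n+1)$, so the next value $\Phi'$ satisfies
$$\mathrm E[\Phi'\mid\text{past}]\le\Bigl(1+\frac{8r^4}{n^2}\Bigr)\Phi+2^{-r}.$$
After $\rho$ steps, $\mathrm E[\Phi]\le e\bigl((n+1)\theta^r+\rho2^{-r}\bigr)$. This is negligible, and Markov's inequality proves the claim. ∎

**Claim 16.** *Within $\lfloor n^2/\lambda\rfloor$ steps, the excess on each level that was occupied at their start falls by at least $\lambda^3/6$ or to at most $\lambda^4$.*

*Proof of Claim.* The excess on an occupied level never increases. While it exceeds $\lambda^4$, it decreases with probability at least $\lambda^4/(en(n+1))$ per step. This probability times the number of steps is at least $\lambda^3/3$, so Lemma 3(ii) applies. ∎

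The rest of the argument is deterministic. Let $J$ be the largest excess in the population. Consider an epoch that starts with $M=M_0\le n-\lambda^5$ and
$$M-F\le\lambda,\qquad J\le\tfrac23(n-M).\tag{2}$$
The first epoch is of this kind. We show that the population is $3\lambda$-clean throughout the epoch and that (2) holds again at its end.

As long as $M\le M_0+\lambda$, we have $M-F\le2\lambda$, and at most $2\lambda$ levels have been newly occupied in the epoch. Only the occupation of a new level can raise $J$. The new string has at most $r$ more ones than its parent and a level above $F$, so $J$ rises by at most $2\lambda+r\le3\lambda$. Therefore
$$J\le\tfrac23(n-M_0)+6\lambda^2\le\tfrac34(n-M-1).$$
All ones in $[M+2,n]$ count towards the excess, so Claim 14 applies to every member. This has two consequences. The population is $3\lambda$-clean, because $2\lambda+1+8r\le3\lambda$. Also, the hypotheses of Claim 15 hold whenever a round starts. By induction over the rounds, $M$ grows by at most $8r\cdot8r^5\le\lambda$ in the whole epoch.

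At the end of the epoch, Claim 13 gives $F\ge M_0$, and so $M-F\le\lambda$. The epoch contains more than $2\lambda$ disjoint periods of $\lfloor n^2/\lambda\rfloor$ steps. In one of them no new level is occupied. Applying Claim 16 to that period shows that the epoch ends with
$$J\le\max\Bigl\{\lambda^4,\ \tfrac23(n-M_0)-\tfrac{\lambda^3}6\Bigr\}+6\lambda^2\le\tfrac23(n-M_0-\lambda).$$
This restores (2).

The first epoch that starts with $M>n-\lambda^5$ therefore has $n-F<\lambda^5+\lambda$. From then on, the population is $2\lambda^5$-clean because fewer than $2\lambda^5$ positions lie beyond $F$. By Claim 13, $F=n$ after $n+1$ epochs. ∎

**Theorem 17.** *Consider any instance of $m$-WU with $\ell/K\ge n^\varepsilon$. With probability $1-n^{-\omega(1)}$, GSEMO with $p_c=0$ creates no Pareto-optimal schedule with a restart in the first $n^{\Omega(\ell/K)}$ evaluations. In particular, the Pareto front of a non-trivial instance is not covered in this time.*

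*Proof.* If we omit the steps that draw an empty level, the level process chooses parents uniformly, as GSEMO does. Couple the two processes by using the same initial string, parents and mutations. With $r$ and $\lambda$ from Lemma 12,
$$K(r+1)\cdot2\lambda^5=K\cdot O(\ln^{72}n)\le\ell.$$
By Lemmas 11 and 12, with probability $1-n^{-\omega(1)}$ the processes agree, and hold only plain strings, until the population is $B$.

The population $B$ is $1$-clean, and the level process never leaves it. Put $k=\lfloor\ell/K\rfloor$ and apply Lemma 11 with $d=1$ and $r=k-1$. It shows that GSEMO keeps the population $B$ until a mutation flips at least $k$ bits. Within $\sqrt{k!}=n^{\Omega(\ell/K)}$ further iterations, this happens with probability at most $1/\sqrt{k!}$.

GSEMO accepts every Pareto-optimal offspring, and a Pareto-optimal schedule with a restart is not plain. So no such schedule has been created. ∎

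Combining Lemma 7 with Theorems 8, 9 and 17 gives the separation announced in the title.

**Corollary 18.** *Let $m\ge3$ and $K\ge2$ be constants, let $\ell\ge n^\varepsilon$, and let NSGA-III use $S\le\mu=O(n^{m-1})$.*

1. *With one-point crossover and constant $p_c\in(0,1)$, both algorithms cover the Pareto front of every instance of $m$-UC and $m$-WU in $O(n^{2m})$ expected evaluations.*
2. *Without crossover, a $1-o(1)$ fraction of all instances require $n^{\Omega(\ell)}$ evaluations with probability $1-o(1)$. This holds for both algorithms on $m$-UC if $\ell=o(n)$, and for GSEMO on $m$-WU if $\ell=o(\sqrt n)$.*

## 7. Conclusions

An exponential benefit of crossover in many-objective optimization does not require a royal road. On commitment problems, Pareto selection stores the table of a dynamic program, and one-point crossover performs its transitions. This solves every instance exactly. With long minimum up and down times or long warm-up times, mutation alone fails as soon as a single restart is worthwhile.

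Several questions remain open. Our lower bound for the unconstrained problem covers only GSEMO. NSGA-III retains dominated strings early in the run, so it needs a different argument. The upper bound is quadratic in $S$, and we do not know whether this is necessary. It also relies on the finishing time being an objective. Finding other objectives that preserve optimal partial solutions in this way could extend the analysis to problems without a time axis.
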